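# Divide and Learn Revisited: A Counterexample and a Short Proof of a Corrected Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box combinatorial optimization asks a learner to search exponentially many solutions while seeing one number per evaluation. Singh et al. (2026) state that their Divide & Learn algorithm (D&L) has average regret $O(d\sqrt{T\log T})$, plus overlap and local-search terms, where $d$ is the subproblem size. The statement has two parts, a regret decomposition and an explicit rate. We prove the decomposition in two steps. The rate is false under the stated assumptions, for every algorithm that makes polynomially many evaluations per round. We recover it under an additional assumption that the original proof already uses, after adding a filter to D&L. The corrected bound has no overlap or local-search term, allows arbitrary experts, and follows from one elementary lemma.

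## 1 Introduction

Multi-objective combinatorial optimization (MOCO) arises in routing, packing and hardware design, where solutions are numerous and evaluations are costly. Fixing a scalarization turns it into a bandit problem with exponentially many arms. A useful regret bound must then come from some structure that lets one evaluation inform the learner about many solutions.

Singh et al. (2026) seek this structure in a decomposition of the $n$ decision variables into $K$ blocks of size $d$. Their main result is a regret decomposition (their Theorem 5.2) together with the rate announced in their abstract (their Corollary 5.3). The proof combines separate analyses of UCB, clipped EXP3, FTRL, zeroth-order search and Lagrangian coordination.

**No proof of the full statement exists, because the rate is false as stated.** We show this and then prove a corrected statement. The correction is easy to prove because, once poor values are removed from each position, it no longer matters how the experts choose among those that remain.

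**Contributions.**

- We give a precise form of the regret decomposition and prove it directly (Theorem 1).
- We refute the explicit rate (Theorem 2). We also show that D&L's expert mixture can have linear regret with a single binary variable (Proposition 3). Thus both the hypotheses and the algorithm need to change.
- We prove the rate $O(d\sqrt{T\log T})$ for a filtered D&L under Assumption A.5′ from the appendix of Singh et al. The same lemma handles a class of nonlinear rewards, and linear rewards on permutations and other constrained domains (Theorem 5).

## 2 Related Work

**Nonlinear Combinatorial Bandits.** Hiding one good arm among many is the classical route to bandit lower bounds (Auer et al., 2002). Chen, Han and Wang (2021) use it to show that nonlinear adversarial combinatorial bandits can be as hard as bandits with unrelated arms. Theorem 2 is the noiseless form of this standard construction.

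**Position-wise Learning.** The closest earlier work is Zimmert and Seldin (2018), who run one elimination procedure per factor from a shared scalar reward and obtain gap-dependent bounds. We take from them the idea of comparing values within a position, and also condition A.6 below. For additive rewards on product domains, Maiti et al. (2025, Appendix F.3) run one copy of EXP3-IX per position. Both methods prescribe every action, whereas we must accommodate the experts and local search of D&L.

**Elimination and Optimal Design.** Successive elimination is due to Even-Dar et al. (2006). Allesiardo et al. (2016) randomize it to handle changing means, and Zierahn et al. (2026) use importance weights to cancel a common shift in best-arm identification. Luo and Bayati (2023) safeguard heuristic linear-bandit policies by a different mechanism. Our tail bound is the usual exponential-martingale argument (Freedman, 1975). For constrained domains we follow elimination with optimal designs (Kiefer and Wolfowitz, 1960; Lattimore and Szepesvári, 2020, Chapter 22), using the estimator of Dani et al. (2007). Wang (2026) gives a sharper analysis of that family of algorithms. We claim none of these techniques as new, and we prove the versions we need.

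## 3 Preliminaries

**Problem Statement.** Solutions form a finite set $\mathcal X\subseteq\mathcal A_1\times\dots\times\mathcal A_n$, and $A=\max_i|\mathcal A_i|$. Objectives $f_1,\dots,f_m$ are scalarized into a reward $F$ with maximizer $x^*$. Blocks $S_1,\dots,S_K$ of size at most $d$ cover $[n]$, so $n\le Kd$. The set $\mathcal O$ consists of the positions that lie in more than one block.

**Surrogates.** Block $k$ carries a surrogate $g_k$ that depends only on $x_{S_k}$, with gap $G_k(x)=g_k(x^*)-g_k(x)$. Unless stated otherwise we use the choice of Singh et al., which freezes the other positions at the optimum:
$$g_k(x)=F(x_{S_k},x^*_{-S_k}).$$

## 4 The Filtered D&L Algorithm

### 4.1 Online Learning Formulation

In round $t\le T$ the learner plays $x_t$ and observes $r_t$. We assume $\mathbb E[r_t\mid\mathcal H_{t-1},x_t]=F(x_t)$, where $\mathcal H_{t-1}$ is the history. Objectives and noise are bounded, so we rescale to have $F$ and $r_t$ in $[0,1]$.

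Singh et al. define average regret in one way in their main text and in another in their appendix. We track both:
$$R_{\rm avg}=\frac1K\sum_{t=1}^T\big(F(x^*)-F(x_t)\big),\qquad R_{\rm sub}=\frac1K\sum_{t=1}^T\sum_{k=1}^K G_k(x_t).$$

**Definition 1 (Assumptions).** The stated hypotheses of Singh et al. are as follows.

- **A.1 (Decomposability).** The variables are covered by $K$ possibly overlapping blocks.
- **A.2 (Lipschitz).** $|f_j(x)-f_j(x')|\le L\delta(x,x')$ for a metric $\delta$.
- **A.3 (Bounded Coupling).** If $x$ and $x'$ differ only on $S_k$, then $|f_j(x)-f_j(x')|\le L\delta(x,x')+C|S_k\cap\mathcal O|$.
- **A.4 (Bounded Range).** $0\le f_j\le B$.

Note that A.2 implies A.3. Under A.1–A.4, the claimed rate is
$$\mathbb E R_{\rm avg}\le C_0\Big(1+d\sqrt{T\log T}+KQR_{\max}\sqrt T+L\Delta\sqrt{dT/K}\Big).\tag{1}$$
Here $Q$ is the largest pairwise overlap, $R_{\max}$ is the largest regret attributable to one position, and $\Delta$ is the diameter. Their appendix specifies that the constants do not depend on $n$, $d$, $K$ or $T$.

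**Definition 2 (Additional Assumptions).** Our results on product domains use one of the following.

- **A.5′ (Local Additivity and Exogeneity).** There are $\mu_{i,a}\in[0,1]$ such that $g_k(x)=\sum_{i\in S_k}\mu_{i,x_i}$ up to an additive constant, and
$$\mathbb E[r_t\mid\mathcal H_{t-1},x_{t,i}=a]=\mu_{i,a}+b_{i,t},$$
where $b_{i,t}$ does not depend on $a$.
- **A.6 (Factored Margins).** The margins $\gamma_i(a)=\min_x\,[F(x_i^*,x_{-i})-F(a,x_{-i})]$ are nonnegative, and $F(x^*)-F(x)\le\kappa\sum_i\gamma_i(x_i)$ for all $x$.

Singh et al. assume A.5′ in the UCB part of their proof of (1), but omit it from the statement of (1). We need it only in the global rounds defined below, where it holds for every additive $F$.

Condition A.6 allows nonlinear rewards. Suppose $F(x)=\psi(\sum_i\mu_{i,x_i})$ with $0<\alpha\le\psi'\le\alpha'$. Then $\gamma_i(a)\ge\alpha(\mu_{i,x_i^*}-\mu_{i,a})\ge0$, so A.6 holds with $\kappa=\alpha'/\alpha$.

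### 4.2 Algorithm Overview

D&L alternates between two kinds of rounds. Every $c$-th round is *global*: each position samples an expert, which proposes a value. The other rounds perform local search. We keep this schedule and add a set $V_i$ of surviving values at each position.

> **Algorithm 1 (Filtered D&L)**, for $\mathcal X=\prod_i\mathcal A_i$.
>
> **Input:** horizon $T\ge2$, integer period $c\ge1$, exploration weight $p\in(0,1]$.
>
> Set $M=A/p$, $\Lambda=\log(AT^2)$ and $\varepsilon_s=4\sqrt{M\Lambda/s}$. Initialize $V_i=\mathcal A_i$ and $U_{i,a}=0$.
>
> For $t=1,\dots,T$:
>
> 1. If $c\nmid t$, play any $x_t\in\prod_iV_i$, for example a local-search move.
> 2. If $t=sc$:
>    - Let $\nu_i$ be any distribution on $V_i$ determined by the history, for example the expert mixture run on $V_i$.
>    - Draw $x_{t,i}\sim\pi_i:=(1-p)\nu_i+p\,\mathrm{Unif}(V_i)$, independently over $i$, and play $x_t$.
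>    - For each $i$, add $r_t/\pi_i(x_{t,i})$ to $U_{i,x_{t,i}}$.
>    - If $\varepsilon_s\le1$, delete from each $V_i$ every $a$ with $U_{i,a}<\max_{b\in V_i}U_{i,b}-s\varepsilon_s$.
> 3. Update the experts and dual variables in any way.

The filter uses $O(nA)$ memory. D&L also makes auxiliary evaluations that are not charged to the regret. These may be included in the history without affecting our proofs.

## 5 Regret Bounds

We treat the decomposition first, then the claimed rate, then its correction. Complete proofs are in Appendix A.

**Definition 3 (Decomposed Regret).** Surrogates $g_k$ and a coupling error $h$ decompose the regret if, for all $x$,
$$F(x^*)-F(x)\le\sum_kG_k(x)+h(x).\tag{2}$$

This structure is a hypothesis of the original decomposition theorem. A.1–A.4 do not make $h$ vanish when $\mathcal O=\emptyset$. For example, take two singleton blocks with $F(1,1)=1$, $F(0,1)=F(1,0)=3/4$ and $F(0,0)=0$. The frozen surrogates then force $h(0,0)\ge1/2$.

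The regret of one expert inside the mixture needs a precise definition. Let $\tilde x_t$ be the latest solution assembled by the experts, and let $x_t$ be the refined solution that is played. Let $e_{t,k}$ be the expert used for block $k$ of $\tilde x_t$, so that $\mathbb P(e_{t,k}=e)=p_e$. If experts are drawn per position, take the expert at a uniformly random position of the block. Put
$$R^{(k,e)}=\sum_t\mathbb E[G_k(\tilde x_t)\mid e_{t,k}=e].$$

**Theorem 1 (Regret Decomposition).** *Suppose that (2) holds for some surrogates and that $F$ is $L$-Lipschitz. Then*
$$\mathbb ER_{\rm avg}\le\underbrace{\frac1K\sum_{k,e}p_eR^{(k,e)}}_{\text{subproblems}}+\underbrace{\frac1K\sum_t\mathbb E\,h(\tilde x_t)}_{\text{coupling}}+\underbrace{\frac LK\sum_t\mathbb E\,\delta(\tilde x_t,x_t)}_{\text{local refinement}}.$$

*Proof Sketch.* Apply (2) before refinement and condition on the expert. See Appendix A.1.

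For weighted-sum and Tchebycheff scalarizations, the Lipschitz condition follows from A.2. Theorem 1 does not say that its three terms are small, and in general they are not.

**Theorem 2 (Failure of the Explicit Rate).** *Let $\mathcal X=\{0,1\}^n$ with the Hamming metric and any blocks. Consider any randomized algorithm that evaluates at most $q$ solutions per round, including $x_t$, and suppose $qT\le2^{n-1}$. There is a noiseless instance satisfying A.1–A.4 with $L=B=1$, and (2) with $h=0$, on which*
$$\mathbb ER_{\rm sub}\ge\mathbb ER_{\rm avg}\ge\frac{T}{2K}.$$
*Consequently, if $q$ is polynomial in $n$, then (1) fails for both notions of regret.*

*Proof Sketch.* Reward a single random solution. With probability at least one half, the algorithm never evaluates it. See Appendix A.2.

With a fixed number of refinement steps per block, D&L has $q=O(K)$, so the theorem applies to it. The example also locates a gap in the original argument. An EXP3 guarantee at position $i$ compares values while the other positions stay *as played*. The surrogate compares them while the positions outside the block are *optimal*. A.1–A.4 do not allow the first comparison to control the second.

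Assuming additivity does not by itself repair D&L. Its FTRL expert maximizes $-\tilde L_a+\omega\sqrt{N_a}$, where $\omega\ge0$ is fixed and $N_a$ counts the plays of $a$. Each play of $a$ adds $\ell/\tilde p$ to $\tilde L_a$. Here $\ell$ is the normalized loss and $\tilde p\in[p_{\min},1]$ is a probability clipped at a fixed level $p_{\min}>0$.

**Proposition 3 (Linear Regret of the Unfiltered Mixture).** *Let $n=K=1$, with noiseless normalized losses $\ell(0)=1$ and $\ell(1)=1/2$. Suppose that every $c$-th round plays the choice of this FTRL expert with a fixed probability $\rho_0>0$. Then $\mathbb ER_{\rm avg}=\Omega(T)$, whatever is played otherwise.*

*Proof Sketch.* Clipping limits the loss that a rarely played value can accumulate, so FTRL keeps returning to it. See Appendix A.3.

The schedule in Proposition 3 is the one described in the appendix of Singh et al. Their main pseudocode consults the experts only at initialization. Theorem 2 covers either reading.

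All of our upper bounds on the rate come from the next lemma.

**Lemma 4 (Elimination).** *Let $Y$ be finite, $y^*\in Y$ and $\gamma:Y\to[0,1]$. Let $c\ge1$ and $T\ge2$ be integers, and let $M\ge1$, $\Lambda\ge\log(|Y|T^2)$ and $\varepsilon_s=4\sqrt{M\Lambda/s}$.*

*Start with $V^0=Y$. At step $s=1,\dots,\lfloor T/c\rfloor$, each $y\in V^{s-1}$ receives a score $Z_s(y)$. If $\varepsilon_s\le1$, form $V^s$ by deleting each element whose total score is more than $s\varepsilon_s$ below the largest total in $V^{s-1}$. Otherwise put $V^s=V^{s-1}$.*

*Write $\mathbb E_s$ for expectation given everything before step $s$. Suppose that for all $y\in V^{s-1}$:*

1. *$|Z_s(y)|\le M$ and $\mathbb E_s[Z_s(y)^2]\le M$;*
2. *$\mathbb E_s[Z_s(y^*)-Z_s(y)]\ge\gamma(y)$ whenever $y^*\in V^{s-1}$.*

*Then every random sequence with $y_t\in V^{\lfloor(t-1)/c\rfloor}$ satisfies*
$$\mathbb E\sum_{t=1}^T\gamma(y_t)\le c+1+16\sqrt{cM\Lambda T}.$$

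*Proof Sketch.* With probability at least $1-1/T$, every survivor of every step $s$ has $\gamma\le2\varepsilon_s$. Sum over $s$. See Appendix A.4.

**Theorem 5 (Corrected Regret Bound).** *Put*
$$\beta_T=c+1+16\sqrt{cAT\log(AT^2)/p}.$$
*The following hold for any blocks, experts, mixture weights, dual updates and local search among the survivors.*

- **(a)** *Under A.5′, Algorithm 1 has $\mathbb ER_{\rm sub}\le d\beta_T$.*
- **(b)** *Under A.6, Algorithm 1 has $\mathbb ER_{\rm avg}\le\kappa d\beta_T$ and $\mathbb ER_{\rm sub}\le\kappa d\beta_T$. For additive $F$ one can take $\kappa=1$.*
- **(c)** *Let $\mathcal X$ be any feasible set, and let $F(x)=\langle\theta,v(x)\rangle$ with known features $v(x)\in\mathbb R^D$, where $D\le nA$. The variant of the filter in Appendix A.6 has $\mathbb ER_{\rm avg}\le d\beta_T$, with $p=1$.*

*Proof Sketch.* For (a) and (b), apply Lemma 4 to each position and add the results. For (c), apply it once to $\mathcal X$. See Appendices A.5 and A.6.

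**Interpretation.** For fixed $c$, $p$ and $A$, we have $d\beta_T=O(d\sqrt{T\log T})$. Singh et al. also treat $A$ as a constant in their UCB analysis. We therefore obtain (1) without its overlap and local-search terms. These terms disappear because the proof bounds the gap of every solution the algorithm is allowed to play.

Part (c) covers additive rewards on any known feasible set, including knapsack, by taking position–value indicators as features. It covers weighted-sum TSP by taking edge indicators. In the TSP case $A=n$, so the dependence on $A$ cannot be ignored.

**Comparison to prior work.** Lemma 4 replaces the three expert analyses of Singh et al., as well as their lemmas on clipping bias, local search, the dual gap and disagreement. Zimmert and Seldin (2018) use synchronized phases, pairwise statistics and temporary elimination to obtain anytime gap-dependent bounds. A fixed-horizon square-root bound needs none of these. The reduction of Maiti et al. (2025) is also short, but it rests on the EXP3-IX regret theorem and treats only additive rewards on products. Our proof invokes no regret theorem.

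## 6 Conclusion

The regret decomposition for D&L is elementary, but A.1–A.4 do not yield the advertised rate. Under the extra assumption used in the original proof, a position-wise filter restores that rate through one martingale estimate.

The corrected theorem concerns a modified algorithm that knows its horizon. Part (a) bounds the surrogate regret only, while (b) and (c) bound the true regret. The variant in (c) may need exponential computation. Our results do not address the empirical performance of D&L.

## References

- Allesiardo, R., Féraud, R., and Maillard, O.-A. (2016). Random shuffling and resets for the non-stationary stochastic bandit problem. arXiv:1609.02139.
- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1).
- Chen, X., Han, Y., and Wang, Y. (2021). Adversarial combinatorial bandits with general non-linear reward functions. *ICML*. arXiv:2101.01301.
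- Dani, V., Hayes, T. P., and Kakade, S. M. (2007). The price of bandit information for online optimization. *NIPS*.
- Even-Dar, E., Mannor, S., and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7.
- Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability*, 3(1).
- Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12.
- Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
- Luo, Y. and Bayati, M. (2023). Geometry-aware approaches for balancing performance and theoretical guarantees in linear bandits. arXiv:2306.14872.
- Maiti, A., Fan, Z., Jamieson, K., Ratliff, L. J., and Farina, G. (2025). Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries. arXiv:2504.00461.
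- Singh, E., Wu, D., Yang, C.-Y., Rosing, T., Yu, R., and Ma, Y.-A. (2026). Divide and Learn: Multi-objective combinatorial optimization at scale. arXiv:2602.11346.
- Wang, K. (2026). Arm elimination is optimal for linear bandits. arXiv:2612.23457.
- Zierahn, L., Koolen, W. M., Agrawal, S., Katsimerou, C., and van der Hoeven, D. (2026). Best arm identification for bandits with shifting means. arXiv:2610.10488.
- Zimmert, J. and Seldin, Y. (2018). Factored bandits. *NeurIPS*. arXiv:1807.01488.

## Appendix A: Algorithm Regret Bounds

### A.1 Regret Decomposition

*Proof of Theorem 1.* The Lipschitz condition and (2) give
$$F(x^*)-F(x_t)\le\sum_kG_k(\tilde x_t)+h(\tilde x_t)+L\delta(\tilde x_t,x_t).$$
By the law of total expectation, $\sum_t\mathbb E\,G_k(\tilde x_t)=\sum_ep_eR^{(k,e)}$. Take expectations in the display, sum over $t$ and divide by $K$. ∎

If the mixture weights vary with time, the same proof applies with the weights kept inside the sum over $t$.

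### A.2 Failure of the Explicit Rate

*Proof of Theorem 2.* For $z\in\{0,1\}^n$, let every objective equal $F_z(x)=\mathbf 1\{x=z\}$. Every weighted-sum scalarization is then $F_z$. Distinct points have Hamming distance at least one, so A.1–A.4 hold with $L=B=1$. Also $G_k(x)=\mathbf 1\{x_{S_k}\ne z_{S_k}\}$. Since the blocks cover $[n]$, (2) holds with $h=0$, and hence $R_{\rm sub}\ge R_{\rm avg}$.

Fix the algorithm's random seed and answer every evaluation with zero. The algorithm evaluates a set $P$ of at most $qT\le2^{n-1}$ points. If $z\notin P$, its run on $F_z$ is identical, and $R_{\rm avg}=T/K$. A uniformly random $z$ lies outside $P$ with probability at least $1/2$. Averaging over the seed shows that some fixed $z$ has $\mathbb ER_{\rm avg}\ge T/(2K)$.

Now let $q$ be polynomial in $n$, and take $T=\lfloor2^{n-1}/q\rfloor$ and $K\le n$ blocks. We have $d,Q,\Delta\le n$ and $R_{\max}\le1$, so the right side of (1) is $O(n^2\sqrt{T\log T})$. The left side is at least $T/(2n)$. Since $T$ is exponential in $n$, (1) fails for large $n$. This includes disjoint blocks, for which the term containing $R_{\max}$ is absent. ∎

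**Remark (Small Lipschitz Constants).** The reward $\max\{0,1-4\delta(x,z)/n\}$ has $L=4/n$. By Hoeffding's inequality, for fixed $x$ it is nonzero for at most a fraction $e^{-n/8}$ of the points $z$. The same argument gives $\mathbb ER_{\rm avg}\ge T/(2K)$ whenever $qT\le e^{n/8}/2$.

### A.3 The Unfiltered Mixture

*Proof of Proposition 3.* At all times, $\tilde L_0\le N_0/p_{\min}$ and $\tilde L_1\ge N_1/2$. Put $u=p_{\min}/16$, and take $T\ge6$ so large that $\omega\sqrt T<T/16$.

Suppose that $t>T/2$ and that $N_0\le uT$ before round $t$. Then $N_1=t-1-N_0\ge T/4$. The FTRL index of value $1$ is at most $-T/8+\omega\sqrt T<-T/16$, while that of value $0$ is at least $-T/16$. So FTRL chooses $0$.

Let $E$ be the event that the final count satisfies $N_0\le uT$. If $\mathbb P(E)\le1/2$, then $\mathbb EN_0\ge uT/2$. Otherwise, before each global round in $(T/2,T]$, the condition $N_0\le uT$ holds with probability at least $1/2$. Each such round then plays $0$ with probability at least $\rho_0/2$, and there are at least $T/(2c)-1$ of them.

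In both cases $\mathbb EN_0=\Omega(T)$, and each play of $0$ incurs a fixed positive regret. ∎

### A.4 The Elimination Lemma

*Proof of Lemma 4.* Fix $y\in Y$ and a step $s$ with $\varepsilon_s\le1$. Let $D_j=Z_j(y)-Z_j(y^*)$ if $y,y^*\in V^{j-1}$, and $D_j=0$ otherwise. By condition 1, $|D_j|\le2M$ and $\mathbb E_j[D_j^2]\le4M$.

Put $\lambda=\varepsilon_s/(8M)$, so that $|\lambda D_j|\le1$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$\mathbb E_je^{\lambda D_j}\le1+\lambda\mathbb E_jD_j+4M\lambda^2\le\exp\big(\lambda\mathbb E_jD_j+4M\lambda^2\big).$$
Iterating this bound and applying Markov's inequality gives
$$\mathbb P\Big(\sum_{j\le s}(D_j-\mathbb E_jD_j)>s\varepsilon_s\Big)\le e^{-\lambda s\varepsilon_s+4M\lambda^2s}=e^{-s\varepsilon_s^2/(16M)}=e^{-\Lambda}.$$
There are at most $|Y|T$ pairs $(y,s)$, so with probability at least $1-1/T$ none of these events occurs. Assume that none does.

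Whenever $\varepsilon_s\le1$ and $y,y^*\in V^{s-1}$, both elements were present at all earlier steps. Condition 2 therefore gives
$$\sum_{j\le s}\big(Z_j(y)-Z_j(y^*)\big)\le s\big(\varepsilon_s-\gamma(y)\big).\tag{3}$$
The right side is at most $s\varepsilon_s$, so by induction $y^*$ is never deleted. If $y$ survives step $s$, the left side of (3) is at least $-s\varepsilon_s$, and so $\gamma(y)\le2\varepsilon_s$. When $\varepsilon_s>1$, this last inequality holds because $\gamma\le1$.

Each set $V^s$ is used in at most $c$ rounds. Hence
$$\sum_{t=1}^T\gamma(y_t)\le c+c\sum_{1\le s\le T/c}2\varepsilon_s\le c+16\sqrt{cM\Lambda T},$$
using $\sum_{s\le N}s^{-1/2}\le2\sqrt N$. The excluded event adds at most $T\cdot(1/T)=1$ to the expectation. ∎

### A.5 Position-wise Regret

*Proof of Theorem 5(a) and (b).* Fix a position $i$. In the global round $t=sc$, give each surviving value $a$ the score
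$$Z_s(a)=\frac{r_t\,\mathbf 1\{x_{t,i}=a\}}{\pi_i(a)}.$$
Then $V_i$ evolves exactly as in Lemma 4, with $Y=\mathcal A_i$. Since $\pi_i(a)\ge p/A=1/M$, we have $0\le Z_s(a)\le M$ and $\mathbb E_s[Z_s(a)^2]\le1/\pi_i(a)\le M$. This is condition 1. Moreover,
$$\mathbb E_sZ_s(a)=\mathbb E[r_t\mid\mathcal H_{t-1},x_{t,i}=a].\tag{4}$$

(a) By A.5′, (4) equals $\mu_{i,a}+b_{i,t}$. Let $y^*$ maximize $\mu_{i,\cdot}$, and in this part put $\gamma_i(a)=\mu_{i,y^*}-\mu_{i,a}\in[0,1]$. The shift $b_{i,t}$ cancels, so condition 2 holds. Lemma 4 gives
$$\mathbb E\sum_t\gamma_i(x_{t,i})\le\beta_T.\tag{5}$$
Also
$$G_k(x)=\sum_{i\in S_k}(\mu_{i,x_i^*}-\mu_{i,x_i})\le\sum_{i\in S_k}\gamma_i(x_i).$$
Thus $\mathbb E\sum_tG_k(x_t)\le d\beta_T$ for each $k$. Averaging over $k$ proves (a).

(b) The positions are drawn independently given the history, so (4) equals $\mathbb E_sF(a,x_{t,-i})$. Condition 2 therefore holds with $y^*=x_i^*$ and the margins $\gamma_i$ of A.6, which lie in $[0,1]$. So (5) holds for these margins, and
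$$\mathbb ER_{\rm avg}\le\kappa n\beta_T/K\le\kappa d\beta_T.$$
Applying A.6 at the point $(x_{S_k},x^*_{-S_k})$ and using $\gamma_i(x_i^*)=0$ gives $G_k(x)\le\kappa\sum_{i\in S_k}\gamma_i(x_i)$. Hence $\mathbb ER_{\rm sub}\le\kappa d\beta_T$ as well. ∎

### A.6 Constrained Domains

The variant keeps a single survivor set $V\subseteq\mathcal X$, updated as in Lemma 4 with $Y=\mathcal X$, $M=D$ and $\Lambda=\log(|\mathcal X|T^2)$. Local rounds play any survivor.

In a global round $t=sc$, work in the span $W$ of $\{v(x):x\in V\}$. Choose a distribution $\pi$ on $V$ that maximizes the determinant on $W$ of
$$\Sigma=\sum_{x\in V}\pi(x)v(x)v(x)^\top.$$
The uniform distribution gives a positive determinant, so $\Sigma$ is invertible on $W$. Play $x_t\sim\pi$, and give each survivor the score
$$Z_s(x)=r_t\,v(x)^\top\Sigma^{-1}v(x_t).$$
If $W=\{0\}$, play any survivor and set all scores to zero. In that case $F$ vanishes on $V$, and both conditions of the lemma are immediate.

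*Proof of Theorem 5(c).* Let $x\in V$. By maximality, the right derivative of $\log\det\big((1-u)\Sigma+u\,v(x)v(x)^\top\big)$ at $u=0$ is nonpositive. This derivative equals $v(x)^\top\Sigma^{-1}v(x)-\dim W$, so
$$v(x)^\top\Sigma^{-1}v(x)\le D.$$
Cauchy–Schwarz now gives $|Z_s(x)|\le D$. Since $\mathbb E_s[v(x_t)v(x_t)^\top]=\Sigma$, we also have
$$\mathbb E_s[Z_s(x)^2]\le v(x)^\top\Sigma^{-1}v(x)\le D,\qquad\mathbb E_sZ_s(x)=v(x)^\top\Sigma^{-1}\Sigma\,\theta_W=F(x),$$
where $\theta_W$ is the orthogonal projection of $\theta$ onto $W$.

Lemma 4 therefore applies with $y^*=x^*$ and $\gamma(x)=F(x^*)-F(x)$. Using $D\le nA$ and $|\mathcal X|\le A^n$, it gives
$$K\,\mathbb ER_{\rm avg}\le c+1+16\sqrt{cDT\log(|\mathcal X|T^2)}\le n\beta_T.$$
Dividing by $K$ and using $n\le Kd$ completes the proof. ∎
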